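\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\ac}{\mathrm{AC}^0}
\newcommand{\ptwo}{\Pi^p_2}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}

\title{The Data Complexity of Consistent Query Answering\\
with Closed Predicates: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Consistent query answering} evaluates a query over the \emph{repairs} of
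an inconsistent database. When all predicates are closed, the repairs are the
maximal consistent subsets of the data. For this setting, Marconi and Rosati
classified the data complexity of repair checking, instance checking, and AR- and
IAR-entailment of safe Boolean unions of conjunctive queries with inequalities.
Their classification covers disjunctive embedded dependencies with inequalities
and every combination of the acyclic, full, guarded, linear and sticky subclasses.
We give a short, elementary proof of the whole classification. The $\ac$ bounds
come from a bound on the size of conflicts and from one exchange argument, with no
appeal to query rewriting theorems. The lower bounds come from three
constructions over a common encoding, in place of seven reductions.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Consistent query answering} \citep{ABC99} extracts reliable information
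from a database that violates its constraints. It does so by reasoning about
\emph{repairs}, the consistent databases that differ minimally from the given one.
If the predicates are \emph{closed}, facts can be deleted but not inserted, and a
repair is a maximal consistent subset. A query is \emph{AR-entailed} if it holds
in each repair, and \emph{IAR-entailed} if it holds in their intersection.

\citet{MR24} determined the data complexity of both entailment problems, of
instance checking and of repair checking. They did so for disjunctive embedded
dependencies with inequalities and for all combinations of five standard
subclasses. The answers range from $\ac$ to $\ptwo$-complete and are listed in
Table~\ref{tab:main}. This paper reproves every entry of that table
(Theorem~\ref{thm:main}).

The setting is delicate because a subset of a consistent database may be
inconsistent. The property of being \emph{recoverable}, that is, contained in a
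consistent subset of the data, does pass to subsets. We therefore work with the
minimal sets that are not recoverable, which we call \emph{conflicts}.

\begin{example}
In a library, whoever has a loan ($L$) of a rare book ($R$) must hold a permit
($P$), and banned readers ($B$) hold no permit:
\[
L(x,y)\wedge R(y)\to P(x),\qquad P(x)\wedge B(x)\to\bot .
\]
Let $\D=\{L(a,b),R(b),P(a),B(a)\}$. The subset $\{L(a,b),R(b)\}$ is inconsistent,
but it is recoverable because $P(a)$ is available. The conflicts are
$\{P(a),B(a)\}$ and $\{L(a,b),R(b),B(a)\}$. The maximal sets that contain neither
are $\{L(a,b),R(b),P(a)\}$, $\{L(a,b),B(a)\}$ and $\{R(b),B(a)\}$, and these are
the repairs.
\end{example}

Our proof is simpler than the original in two respects.

\emph{Upper bounds.} The original proof imports the first-order rewritability of
acyclic, linear and sticky rules and adapts a rewriting algorithm to inequalities.
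It then builds separate formulas for different problems and classes. We show by
counting that, in the four classes where IAR-entailment is in $\ac$, conflicts
have bounded size and small recoverable sets have small consistent extensions.
One can then quantify over conflicts in first-order logic, which settles repair
checking and IAR-entailment together.

\emph{Lower bounds.} The original proof has seven reductions, which start from
Horn, CNF and quantified formulas and use up to fifteen dependencies each. We use
three constructions, with eight dependencies and four predicates in total. The
first feeds the output of a circuit back into its inputs, and gives PTIME-, coNP-
and $\ptwo$-hardness at once. The second evaluates a circuit when a switch is on.
The third is one of the original reductions, which gives a further bound after one
rule is added.

The only outside results that we use are the inclusion of first-order logic in
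$\ac$ and the completeness of the textbook problems listed in
Section~\ref{sec:classes}.

Section~\ref{sec:related} credits earlier ideas, and Sections~\ref{sec:prelim}
and~\ref{sec:repairs} fix the definitions. Section~\ref{sec:recov} studies
conflicts. Sections~\ref{sec:rc}, \ref{sec:iar} and~\ref{sec:ar} treat repair
checking, IAR-entailment and AR-entailment, and Section~\ref{sec:concl} assembles
the classification.

\section{Related work}\label{sec:related}

The closest work is that of \citet{MR24}, which contains the only earlier proof of
the whole classification known to us. From it we keep recoverability and its
description through the chase, the statement of Lemma~\ref{lem:exchange}, the use
of an empty predicate to make a denial sticky, and the reduction for
AR-entailment. Their treatment of IAR-entailment also uses a bounded-witness
property close to our bound on conflicts. They infer it from rewritability,
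whereas we prove the bound first and obtain rewritability from it. A later paper
\citep{MR25} mixes open and closed predicates, which we do not consider.

Describing repairs by a hypergraph of conflicts goes back to \citet{CM05} for
denial constraints. \citet{SC10} and \citet{BB23} define variants for universal
constraints. \citet{LLRRS15} rewrite IAR-entailment in description logics by means
of small minimal inconsistent sets, and Proposition~\ref{pro:fo} follows the same
plan. Our argument for sticky rules rests on the propagation of join values that
motivates the class \citep{CGP12}. Its counting step is an analogue, for facts, of
the bound on sticky rewritings of \citet{GOP14}. The PTIME, coNP and $\ptwo$ upper
bounds use standard arguments \citep{AK09,SC10,CFK12}, which we include for
completeness.

As to hardness, \citet{CM05} proved coNP and $\ptwo$ lower bounds for functional
and inclusion dependencies. Making the existential literals depend on the output is
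a device known from preferred semantics in logic programming and argumentation
\citep{DT96,DB02}. \citet{MVBN24,MVBN26} relate preferred extensions to repairs and
prove NP and $\ptwo$ lower bounds for denial constraints combined with linear
rules. Our switch construction borrows from \citet{AK09}, as adapted by
\citet{MR24}, the idea that adding any fact to the candidate repair should start a
whole Horn computation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Databases, dependencies and queries}

We fix a finite signature that includes a nullary predicate $\bot$. An \emph{atom}
is an expression $p(\bt)$ whose arguments are variables or constants. Inequalities
$t\neq t'$ are not counted as atoms. A \emph{fact} is an atom without variables,
and a \emph{database} is a finite set of facts other than $\bot$. Distinct
constants denote distinct objects.

A UCQ$^{\neq}$ is a finite disjunction of formulas $\exists\mathbf{y}\,\gamma$,
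where $\gamma$ is a conjunction of atoms and inequalities and each variable of
$\mathbf{y}$ occurs in an atom of $\gamma$. A \emph{query}, or safe BUCQ$^{\neq}$,
is a UCQ$^{\neq}$ without free variables. Queries are \emph{monotone}: a query that
is true in a database is true in all larger ones.

\begin{definition}[Dependency]
A \emph{dependency} is a sentence $\forall\bx\,(\gamma\to q)$. Its \emph{body}
$\gamma$ is a conjunction of one or more atoms and any number of inequalities. The
variables of $\gamma$ are $\bx$, and each occurs in an atom of $\gamma$. Its
\emph{head} $q$ is a UCQ$^{\neq}$ with free variables among $\bx$.
\end{definition}

We omit universal quantifiers. Throughout, $\Sigma$ is a fixed finite set of
dependencies, and a database is \emph{consistent} if it satisfies $\Sigma$. We
write $n$ for the number of predicates, $r$ for their maximum arity, and $c$ for
the number of constants in $\Sigma$. Let $b\ge1$ bound the number of atoms in a
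dependency.

Substitute constants for the body variables of a dependency so that the body
inequalities hold. The result is a \emph{grounding} $B\Rightarrow H$, where $B$ is
the set of facts obtained from the body and $H$ is the query obtained from the
head. A database $E$ is consistent iff $H$ is true in $E$ for every grounding with
$B\subseteq E$.

\subsection{Subclasses of dependencies}

The set $\Sigma$ is \emph{linear} if each body has exactly one atom, and
\emph{guarded} if each body has an atom that contains all its variables. It is
\emph{full} if no head uses disjunction or quantifiers. A \emph{single-head TGD} is
a dependency with one head atom and with no disjunction or inequality.

Draw an edge from $\tau$ to $\tau'$ when a predicate of the head of $\tau$ occurs
in the body of $\tau'$. The set $\Sigma$ is \emph{acyclic} if this graph has no
cycle. In that case we order the predicates so that, \emph{in each dependency, all
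body predicates precede all head predicates}. This is possible because a cycle of
such precedence requirements would give a cycle of dependencies.

The \emph{marked} variables form the least set obeying two rules. A body variable
$x$ of $\tau$ is marked if
\begin{itemize}
\item[(i)] some head atom of $\tau$ does not contain $x$; or
\item[(ii)] for some head atom $p(\bt)$ of $\tau$ and some body atom $p(\bt')$ of a
dependency in $\Sigma$, every position of $x$ in $\bt$ holds a marked variable in
$\bt'$.
\end{itemize}
Here different dependencies use different variables. The set $\Sigma$ is
\emph{sticky} if no marked variable occurs twice in a body, its inequalities
included. We write intersections of classes with ``+''.

\subsection{Complexity classes}\label{sec:classes}

All bounds concern \emph{data complexity}: the dependencies and the query are
fixed. A problem defined by a first-order (FO) sentence is in $\ac$ \citep{AHV95}.
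Hardness is under logspace reductions. We use the following complete problems:
\begin{itemize}
\item the value of a monotone circuit on a given input, for PTIME \citep{G77};
\item unsatisfiability of 3-CNF formulas, or dually validity of 3-DNF formulas,
for coNP \citep{C71};
\item truth of $\forall\bx\,\exists\mathbf{y}\,\phi$ with $\phi$ in 3-CNF, for
$\ptwo$ \citep{S76,W76}.
\end{itemize}

\section{Repairs and decision problems}\label{sec:repairs}

\begin{definition}[Repairs and entailment]
A \emph{repair} of a database $\D$ is an inclusion-maximal consistent subset of
$\D$. We write $\Int(\D)$ for the intersection of all repairs. A query is
\emph{AR-entailed} if it is true in every repair, and \emph{IAR-entailed} if it is
true in $\Int(\D)$.
\end{definition}

The empty set is consistent, and every consistent subset of $\D$ extends to a
repair. \emph{Repair checking} asks, given $\D$ and $\D'$, whether $\D'$ is a repair
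of $\D$. An FO sentence for this problem reads $\D'$ through a second copy of the
signature. \emph{Instance checking} asks whether a fixed fact lies in $\Int(\D)$.
It is a special case of both entailment problems.

\section{Recoverability}\label{sec:recov}

\begin{definition}[Recoverable sets and conflicts]
A set $X\subseteq\D$ is \emph{recoverable} if it is contained in a consistent subset
of $\D$. A \emph{conflict} is a minimal subset of $\D$ that is not recoverable.
\end{definition}

\begin{lemma}\label{lem:conflicts}
The repairs of $\D$ are its maximal subsets that contain no conflict. The set
$\Int(\D)$ consists of the facts of $\D$ that belong to no conflict.
\end{lemma}
\begin{proof}
A subset of $\D$ contains no conflict iff it is recoverable, that is, iff it is
contained in a repair. This gives the first claim. If a repair $R$ omits
$\alpha\in\D$, then $R\cup\{\alpha\}$ contains a conflict, and that conflict must
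contain $\alpha$. Conversely, if $\alpha$ lies in a conflict $X$, then
$X\setminus\{\alpha\}$ extends to a repair, and that repair must omit $\alpha$.
\end{proof}

These descriptions are first-order as soon as conflicts can be recognized from
boundedly many facts.

\begin{definition}[Locality]
The set $\Sigma$ is \emph{local} if there are numbers $k$ and $m$ such that, for
every database $\D$:
\begin{itemize}
\item[(L1)] every conflict has at most $k$ facts;
\item[(L2)] every recoverable set of at most $k$ facts is contained in a consistent
subset of $\D$ of at most $m$ facts.
\end{itemize}
\end{definition}

\begin{proposition}\label{pro:fo}
If $\Sigma$ is local, then repair checking and the relations of $\Int(\D)$ are
FO-definable.
\end{proposition}
\begin{proof}
First-order logic can quantify over the subsets $X\subseteq\D$ of size at most a
constant $j$. To do so, take the disjunction of the formulas
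\[
\exists\bx_1\dots\bx_i\,\big(p_1(\bx_1)\wedge\dots\wedge p_i(\bx_i)\wedge\cdots\big)
\]
over all lists $p_1,\dots,p_i$ of predicates with $0\le i\le j$. For sets presented
in this way, membership, inclusion and consistency depend only on the equalities
among the variables and the constants of $\Sigma$. Hence they are expressed by
quantifier-free formulas.

By (L2), ``$X$ is recoverable'' is then expressible for $|X|\le k$, and so is ``$X$
is a conflict''. By (L1), we can quantify over all conflicts. Now apply
Lemma~\ref{lem:conflicts}. A fact is in $\Int(\D)$ iff it is in $\D$ and in no
conflict. A database $\D'$ is a repair iff $\D'\subseteq\D$, no conflict is contained
in $\D'$, and $\D'\cup\{\alpha\}$ contains a conflict for every
$\alpha\in\D\setminus\D'$.
\end{proof}

We next collect what is needed to prove locality, beginning with linear
dependencies.

\begin{lemma}\label{lem:linear}
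If $\Sigma$ is linear, then $\D$ has exactly one repair, which is computable in
polynomial time, and every conflict is a singleton.
\end{lemma}
\begin{proof}
Every grounding has the form $\{\alpha\}\Rightarrow H$ with $H$ monotone, so a union
of consistent sets is consistent. The union $R$ of all consistent subsets of $\D$
is therefore the only repair, and the conflicts are the singletons outside $R$. To
compute $R$, start with $E=\D$. While some grounding $\{\alpha\}\Rightarrow H$ has
$\alpha\in E$ and $H$ false in $E$, delete $\alpha$. Monotonicity preserves
$R\subseteq E$, and the final $E$ is consistent, so it equals $R$.
\end{proof}

For full $\Sigma$, let $\cl(X)$ be the least set of facts that contains $X$ and, for
every grounding $B\Rightarrow H$, contains the atoms of $H$ whenever it contains $B$.
This is the usual chase, with $\bot$ treated like any other fact. It uses only the
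constants of $X$ and $\Sigma$. Hence
\begin{equation}\label{eq:size}
|\cl(X)|\le n\,(r|X|+c+1)^r ,
\end{equation}
and $\cl(X)$ is computable in polynomial time.

\begin{lemma}\label{lem:full}
For full $\Sigma$ and $X\subseteq\D$, the following are equivalent:
\begin{itemize}
\item[(a)] $X$ is recoverable;
\item[(b)] $H$ is true in $\D$ for every grounding $B\Rightarrow H$ with
$B\subseteq\cl(X)$;
\item[(c)] $\cl(X)$ is a consistent subset of $\D$.
\end{itemize}
\end{lemma}
\begin{proof}
If $X\subseteq E\subseteq\D$ with $E$ consistent, then $\cl(X)\subseteq E$. So each $H$
in (b) is true in $E$, hence in $\D$. If (b) holds, then the atoms of each such $H$
lie in $\D$ and its inequalities are true, which gives (c). Clearly (c) implies (a).
\end{proof}

The next lemma takes the place of the rewriting theorems.

\begin{lemma}\label{lem:support}
Let $\Sigma$ be acyclic+full or full+sticky. There is a number $s$ such that, for
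every database $X$ and every $\beta\in\cl(X)$, some $X_0\subseteq X$ with $|X_0|\le s$
has $\beta\in\cl(X_0)$.
\end{lemma}
\begin{proof}
Take a derivation tree of $\beta$. Its nodes are labelled by facts, the root by
$\beta$ and the leaves by facts of $X$. Each inner node comes with a dependency, a
head atom $\eta$ of it, and a substitution $\sigma$ that satisfies the body
inequalities. The node is labelled $\sigma(\eta)$, and its children are labelled
$\sigma(\eta_1),\dots,\sigma(\eta_j)$, where $\eta_1,\dots,\eta_j$ are the body atoms.

If $\Sigma$ is acyclic, predicates strictly increase towards the root. The tree
then has at most $b^n$ leaves, and we take their labels as $X_0$.

Suppose that $\Sigma$ is sticky, and let $K$ be the set of constants of $\beta$ and
$\Sigma$. Call two facts \emph{similar} if they become equal when every constant
outside $K$ is replaced by a single new symbol. There are at most $s=n(r+c+1)^r$
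similarity classes. Form $X_0$ by choosing one fact of $X$ from each class that
meets $X$. We make two passes over the tree.

\emph{Downwards: at every inner node, $\sigma(x)\in K$ for each unmarked variable
$x$.} By marking rule (i), $x$ occurs in $\eta$. This settles the root. At any other
node, $\sigma(\eta)=\sigma'(\eta')$, where $\sigma'$ is the substitution at the parent
and $\eta'$ is one of its body atoms. By rule (ii), some position of $x$ in $\eta$
holds in $\eta'$ a constant of $\Sigma$ or an unmarked variable. So $\sigma(x)\in K$ by
induction.

\emph{Upwards: every label is similar to a fact of $\cl(X_0)$.} This holds at the
leaves by the choice of $X_0$. At an inner node, take by induction
$\alpha_i\in\cl(X_0)$ similar to $\sigma(\eta_i)$, for each $i$. A variable $x$ with
$\sigma(x)\notin K$ is marked, by the first pass. It therefore occurs at exactly one
position of one $\eta_i$, and in no body inequality. Change its value to the
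constant at that position of $\alpha_i$, which is also outside $K$. Doing this for
all such $x$ gives a substitution $\sigma^*$ that maps each $\eta_i$ to $\alpha_i$ and
still satisfies the body inequalities. Hence $\sigma^*(\eta)\in\cl(X_0)$, and this
fact is similar to $\sigma(\eta)$.

All constants of $\beta$ lie in $K$, so $\beta$ is similar only to itself. Thus
$\beta\in\cl(X_0)$.
\end{proof}

\begin{proposition}\label{pro:local}
If $\Sigma$ is acyclic+linear, full+linear, acyclic+full or full+sticky, then it is
local.
\end{proposition}
\begin{proof}
(L1). In the two linear cases, $k=1$ works by Lemma~\ref{lem:linear}. In the other
two, let $X$ be a conflict. Lemma~\ref{lem:full} gives a grounding $B\Rightarrow H$
with $B\subseteq\cl(X)$ and $H$ false in $\D$. Applying Lemma~\ref{lem:support} to
each fact of $B$ gives $X_0\subseteq X$ with $|X_0|\le bs$ and $B\subseteq\cl(X_0)$. By
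Lemma~\ref{lem:full} again, $X_0$ is not recoverable. So $X=X_0$, and $k=bs$ works.

(L2). Let $X\subseteq E\subseteq\D$, with $|X|\le k$ and $E$ consistent. In the three
full cases, take $\cl(X)$ and use Lemma~\ref{lem:full} and~\eqref{eq:size}. In the
acyclic+linear case, each $\alpha\in E$ is the body of at most $|\Sigma|$ groundings
$\{\alpha\}\Rightarrow H$. For each of them, choose at most $b$ facts of $E$ that match
the atoms of a true disjunct of $H$, and draw arrows from $\alpha$ to these facts. The
facts reachable from $X$, including $X$ itself, form a consistent set. Predicates
strictly increase along arrows, so this set has at most $k(b|\Sigma|+1)^n$ facts.
\end{proof}

\begin{remark}
There is a reason to treat inequalities directly. Lemma~2 of \citet{MR24} states
that conjunctive queries are FO-rewritable under a full set of dependencies
whenever they are so after the body inequalities are erased. In that generality the
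statement fails. Consider
\[
P(x,z)\wedge Q(x,y,z)\to P(y,z),\qquad Q(x,y,z)\wedge z\ne0\to P(y,z).
\]
Without the inequality, the set is equivalent to its non-recursive second rule. With
it, entailment of $P(y,0)$ expresses graph reachability, which is not first-order.
The classification itself is unaffected, as our proof shows.
\end{remark}

\section{Repair checking}\label{sec:rc}

\subsection*{Lower bounds}

We first describe the encoding shared by all our reductions.

The \emph{nodes} of a \emph{circuit} $C$ are the literals over its variables,
followed by its gates. Each gate is the conjunction or the disjunction of two
earlier nodes, and one gate $o$ is the output. Monotone circuits and CNF formulas
can be put in this form in logarithmic space. We write $C(\nu)$ for the value of $o$
under an assignment $\nu$. A gate $g=v\wedge w$ has the \emph{triple} $(g,v,w)$, and
a gate $g=v\vee w$ has the two triples $(g,v,v)$ and $(g,w,w)$. Under any assignment,
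\begin{equation}\label{eq:gate}
\text{a gate $g$ is true iff it has a triple $(g,v,w)$ with $v$ and $w$ true.}
\end{equation}

We name nodes by pairs of constants: $(x,1)$ for the literal $x$, $(x,0)$ for
$\neg x$, and $(g,2)$ for a gate $g$. The output has the same name in all circuits.
The database $\D_C$ consists of a fact $V(u)$ for every node and a fact $T(u,v,w)$
for every triple. Thus $V$ has arity $2$ and $T$ has arity $6$. We also use a unary
predicate $N$ and a nullary predicate $Z$. In the following single-head TGDs,
$\bu,\bv,\bw$ are disjoint pairs of distinct variables.
\begin{align*}
d_1:\quad& V(x,0)\wedge V(x,1)\to N(x)\\
d_2:\quad& T(\bu,\bv,\bw)\to V(\bu),\qquad T(\bu,\bv,\bw)\to V(\bv),\qquad
           T(\bu,\bv,\bw)\to V(\bw)\\
d_3:\quad& V(\bu)\to\exists\bv,\bw\;T(\bu,\bv,\bw)\\
d_4:\quad& Z\wedge T(\bu,\bv,\bw)\wedge V(\bv)\wedge V(\bw)\to V(\bu)\\
d_5:\quad& V(x,2)\to Z\\
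d_6:\quad& Z\to\exists\bu,\bv,\bw\;T(\bu,\bv,\bw)
\end{align*}
We need five subsets, where $d_2$ stands for all three of its rules.
\begin{center}
\begin{tabular}{ll}
$\{d_2,d_3\}$ & linear+sticky\\
$\{d_1,d_2,d_3\}$ & guarded+sticky\\
$\{d_1,d_4,d_5\}$ & full+guarded\\
$\{d_1,d_2,d_6\}$ & acyclic+guarded+sticky\\
$\{d_1,d_2\}$ & acyclic+full+guarded+sticky
\end{tabular}
\end{center}
For stickiness, note that outside $d_4$ the only variable repeated in a body is the
$x$ of $d_1$. It is unmarked, since it occurs in $N(x)$ and $N$ occurs in no body.
For acyclicity, use the order $Z,T,V,N$.

We say that a set of facts $E$ \emph{contains the node} $u$ if $V(u)\in E$. It
\emph{agrees with} $\nu$ if every literal that it contains is true under $\nu$. None
of our databases has an $N$-fact, so a subset satisfies $d_1$ iff it agrees with some
assignment. We write $\D[\nu]$ for the set of $V$- and $T$-facts of $\D$ all of whose
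nodes are true under $\nu$. Every database below is computable in logarithmic space.

\paragraph{The feedback construction.}
Declare each variable of $C$, with its two literals, \emph{universal} or
\emph{existential}. The \emph{feedback database} is
\[
\D_C\;\cup\;\{T(\ell,\ell,\ell)\mid\ell\text{ a universal literal}\}
\;\cup\;\{T(\ell,o,o)\mid\ell\text{ an existential literal}\}.
\]
Under $d_2$ and $d_3$, a node can be kept only together with the nodes of one of its
triples. So a universal literal supports itself, while an existential literal needs
the output.

\begin{lemma}\label{lem:feedback}
Let $\D$ be the feedback database, and let $E\subseteq\D$ satisfy $d_2$ and $d_3$.
\begin{itemize}
\item[(a)] If $C(\nu)=1$, then $\D[\nu]$ satisfies $d_1,d_2,d_3$ and contains $o$.
\item[(b)] If $E$ agrees with $\nu$, then $E\subseteq\D[\nu]$.
\item[(c)] If $E$ contains an existential literal, then it contains $o$. This is the
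case whenever $E\neq\emptyset$ and all variables are existential.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Only $d_3$ needs checking. A true gate has a triple of true nodes
by~\eqref{eq:gate}. A true literal has one because $o$ is true.

(b) If $E$ contains a gate $g$, then by $d_3$ and $d_2$ it contains the earlier nodes
$v,w$ of a triple $(g,v,w)$. By induction and~\eqref{eq:gate}, every node that $E$
contains is true. By $d_2$, so are the nodes in its $T$-facts.

(c) The only triple that starts with an existential literal $\ell$ is $(\ell,o,o)$,
so $d_3$ and $d_2$ give the first claim. A nonempty $E$ contains a node by $d_2$. By
the first step of (b), its earliest node is a literal.
\end{proof}

\paragraph{The switch construction.}
The \emph{switch database} is $(\D_C\setminus\{V(o)\})\cup\{Z\}$. Let $R_\nu$ consist
of all its $T$-facts and of the facts $V(\ell)$ for the literals $\ell$ true under
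$\nu$.

\begin{lemma}\label{lem:switch}
Under $\{d_1,d_4,d_5\}$, the repairs of the switch database that omit $Z$ are exactly
the sets $R_\nu$ with $C(\nu)=1$.
\end{lemma}
\begin{proof}
Each $R_\nu$ is consistent. A consistent subset without $Z$ contains no gate by
$d_5$, so by $d_1$ it lies in some $R_\nu$. It remains to decide when $R_\nu$ is
maximal.

If $C(\nu)=0$, add to $R_\nu$ the fact $Z$ and the facts $V(g)$ for all true gates $g$.
By~\eqref{eq:gate}, this gives a larger consistent subset.

Let $C(\nu)=1$. A larger consistent subset has no further literal, by $d_1$. So it
contains $Z$ or a gate, and hence contains $Z$, by $d_5$. By $d_4$ and induction it
contains every true gate. This is impossible, as $V(o)$ is not in the database.
\end{proof}

\begin{theorem}\label{thm:rc-lb}
Repair checking is PTIME-hard for $\{d_2,d_3\}$ and for $\{d_1,d_4,d_5\}$. It is
coNP-hard for $\{d_1,d_2,d_3\}$.
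\end{theorem}
\begin{proof}
Let $\D$ be the feedback database with all variables existential.

For $\{d_1,d_2,d_3\}$, a nonempty consistent subset agrees with some $\nu$, and
Lemma~\ref{lem:feedback}(b,c) gives $C(\nu)=1$. Together with part (a), this shows
that $\emptyset$ is a repair iff $C$ is unsatisfiable.

For $\{d_2,d_3\}$, given $C$ and $\nu$, delete from $\D$ the facts $V(\ell)$ for the
literals false under $\nu$. Now every subset agrees with $\nu$. By
Lemma~\ref{lem:feedback},
\begin{equation}\label{eq:linear}
\text{the only repair is $\D[\nu]$, which contains $o$, if $C(\nu)=1$, and is
$\emptyset$ otherwise.}
\end{equation}
So $\emptyset$ is a repair iff $C(\nu)=0$. This suffices, as PTIME is closed under
complement.

For $\{d_1,d_4,d_5\}$, Lemma~\ref{lem:switch} says that $R_\nu$ is a repair of the
switch database iff $C(\nu)=1$.
\end{proof}

\subsection*{Upper bounds}

For acyclic dependencies, maximality can be tested one fact at a time.

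\begin{lemma}\label{lem:exchange}
Let $\Sigma$ be acyclic, and let $E\subsetneq E'$ be consistent databases. Then
$E\cup\{\alpha\}$ is consistent for some $\alpha\in E'\setminus E$.
\end{lemma}
\begin{proof}
Choose $\alpha\in E'\setminus E$ with the latest possible predicate. Consider a
grounding $B\Rightarrow H$ with $B\subseteq E\cup\{\alpha\}$. If $\alpha\notin B$, then
$H$ is true in $E$. Otherwise, $H$ is true in $E'$ and uses only predicates later than
that of $\alpha$. On those predicates $E$ and $E'$ coincide, so again $H$ is true in
$E$. By monotonicity, it is true in $E\cup\{\alpha\}$.
\end{proof}

\begin{theorem}\label{thm:rc-ub}
Repair checking is in coNP for every $\Sigma$. It is in PTIME if $\Sigma$ is linear or
full, and FO-definable if $\Sigma$ is acyclic, full+linear or full+sticky.
\end{theorem}
\begin{proof}
That $\D'$ is a consistent subset of $\D$ is an FO condition, so only maximality
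matters. A larger consistent subset certifies its failure, which gives coNP. For
linear $\Sigma$, compute the repair by Lemma~\ref{lem:linear}. For full $\Sigma$, use
Lemma~\ref{lem:full}(c) to check that no set $\D'\cup\{\alpha\}$ with
$\alpha\in\D\setminus\D'$ is recoverable.

For acyclic $\Sigma$, it suffices by Lemma~\ref{lem:exchange} to say that no such set
is consistent. This is first-order: quantify over $\alpha$, and replace each atom of
$\Sigma$ by the condition that it lies in $\D'$ or equals $\alpha$. The last two classes
are covered by Propositions~\ref{pro:fo} and~\ref{pro:local}.
\end{proof}

\section{\texorpdfstring{BUCQ$^{\neq}$}{BUCQ} entailment under IAR semantics}
\label{sec:iar}

\subsection*{Lower bounds}

Our third construction needs no gates. For a 3-DNF formula $\phi$, let $\D_\phi$
consist of $V(\ell)$ for every literal over its variables and $T(\ell_1,\ell_2,\ell_3)$
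for every disjunct $\ell_1\wedge\ell_2\wedge\ell_3$. Then $\D_\phi[\nu]$ has a $T$-fact
iff $\nu$ satisfies $\phi$.

\begin{lemma}\label{lem:dnf}
Under $\{d_1,d_2\}$, the repairs of $\D_\phi$ are the sets $\D_\phi[\nu]$. Under
$\{d_1,d_2,d_6\}$, the repairs of $\D_\phi\cup\{Z\}$ are the same sets, with $Z$ added
exactly when $\nu$ satisfies $\phi$.
\end{lemma}
\begin{proof}
In both cases the listed sets are consistent and pairwise incomparable. A consistent
subset $E$ agrees with some $\nu$, and then $E\setminus\{Z\}\subseteq\D_\phi[\nu]$ by
$d_2$. If $Z\in E$, then $E$ has a $T$-fact by $d_6$, so $\nu$ satisfies $\phi$. Thus $E$
lies in a listed set.
\end{proof}

\begin{theorem}\label{thm:ic-lb}
Instance checking for the fact $V(o)$ is PTIME-hard under $\{d_2,d_3\}$ and
$\ptwo$-hard under $\{d_1,d_2,d_3\}$. For the fact $Z$, it is coNP-hard under
$\{d_1,d_4,d_5\}$ and under $\{d_1,d_2,d_6\}$.
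\end{theorem}
\begin{proof}
PTIME-hardness follows from~\eqref{eq:linear}. By Lemma~\ref{lem:switch}, $Z$ is in
every repair of the switch database iff $C$ is unsatisfiable. By Lemma~\ref{lem:dnf},
$Z$ is in every repair of $\D_\phi\cup\{Z\}$ iff $\phi$ is valid.

For $\ptwo$-hardness, let $\D$ be the feedback database with universal variables $\bx$
and existential variables $\mathbf{y}$. We show that every repair contains $o$ iff
$\forall\bx\,\exists\mathbf{y}\,C$ is true.

Suppose that every repair contains $o$, and fix an assignment $\mu$ to $\bx$. The facts
$V(\ell)$ and $T(\ell,\ell,\ell)$, for the literals $\ell$ true under $\mu$, form a
consistent set. Extend it to a repair $R$. Then $R$ agrees with some $\nu$, which must
extend $\mu$. Since $R$ contains $o$, Lemma~\ref{lem:feedback}(b) gives $C(\nu)=1$.

Conversely, suppose that the formula is true and that a repair $R$ does not contain
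$o$. By Lemma~\ref{lem:feedback}(c), all literals in $R$ are universal. So $R$ agrees
with some $\nu$ for which $C(\nu)=1$. By parts (a) and (b), $\D[\nu]$ is a consistent
proper superset of $R$, a contradiction.
\end{proof}

\subsection*{Upper bounds}

\begin{theorem}\label{thm:iar-ub}
For every query $q$, IAR-entailment is:
\begin{itemize}
\item[(a)] in $\ptwo$ for every $\Sigma$, and in coNP if $\Sigma$ is acyclic or full;
\item[(b)] in PTIME if $\Sigma$ is linear;
\item[(c)] FO-definable if $\Sigma$ is acyclic+linear, full+linear, acyclic+full or
full+sticky.
\end{itemize}
\end{theorem}
\begin{proof}
(a) The set $\Int(\D)$ is the intersection of a nonempty list of at most $|\D|+1$
repairs, since one repair suffices to exclude each missing fact. By monotonicity, $q$
is false in $\Int(\D)$ iff it is false in the intersection of some such list. Guess
the list and verify its members by Theorem~\ref{thm:rc-ub}. This takes an NP oracle in
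general, and polynomial time if $\Sigma$ is acyclic or full.

(b) Evaluate $q$ on the repair computed in Lemma~\ref{lem:linear}.

(c) Replace each atom of $q$ by the formula that defines its relation in $\Int(\D)$,
as given by Propositions~\ref{pro:fo} and~\ref{pro:local}.
\end{proof}

\section{\texorpdfstring{BUCQ$^{\neq}$}{BUCQ} entailment under AR semantics}
\label{sec:ar}

AR-entailment inherits the lower bounds of Theorem~\ref{thm:ic-lb}. One more is
needed.

\begin{theorem}\label{thm:ar-lb}
AR-entailment of $\exists\bu,\bv,\bw\;T(\bu,\bv,\bw)$ is coNP-hard under $\{d_1,d_2\}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dnf}, every repair of $\D_\phi$ has a $T$-fact iff $\phi$ is valid.
\end{proof}

\begin{theorem}\label{thm:ar-ub}
For every query, AR-entailment is in $\ptwo$ for every $\Sigma$, and in coNP if $\Sigma$
is acyclic or full. If $\Sigma$ is linear, it coincides with IAR-entailment.
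\end{theorem}
\begin{proof}
To refute entailment, guess a subset in which the query is false, and verify by
Theorem~\ref{thm:rc-ub} that it is a repair. For linear $\Sigma$, the repair is unique
by Lemma~\ref{lem:linear}.
\end{proof}

\section{Conclusions}\label{sec:concl}

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Class & Repair checking & Instance checking & IAR & AR\\
\hline
A+L [+S]      & in $\ac$ & in $\ac$ & in $\ac$ & in $\ac$\\
F+L [+S]      & in $\ac$ & in $\ac$ & in $\ac$ & in $\ac$\\
A+F [+G] [+S] & in $\ac$ & in $\ac$ & in $\ac$ & coNP\\
F+S [+A] [+G] & in $\ac$ & in $\ac$ & in $\ac$ & coNP\\
L [+S]        & PTIME    & PTIME    & PTIME    & PTIME\\
A [+G] [+S]   & in $\ac$ & coNP     & coNP     & coNP\\
F [+G]        & PTIME    & coNP     & coNP     & coNP\\
All [+G] [+S] & coNP     & $\ptwo$  & $\ptwo$  & $\ptwo$\\
\hline
\end{tabular}
\caption{Data complexity with closed predicates. The letters A, F, G, L, S stand for
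acyclic, full, guarded, linear and sticky. Restrictions in brackets are optional.
Entries other than $\ac$ denote completeness.}
\label{tab:main}
\end{table}

We can now assemble the classification.

\begin{theorem}[\citealp{MR24}]\label{thm:main}
In each row of Table~\ref{tab:main}, the upper bounds hold for every finite set of
dependencies in the class and every safe BUCQ$^{\neq}$, and the problems placed in
$\ac$ are FO-definable. Each other entry is hard for some fixed set of single-head
TGDs that meets all the restrictions of the row, including those in brackets, and,
where a query is involved, for some fixed query with one atom. For linear
dependencies, AR- and IAR-entailment coincide.
\end{theorem}
\begin{proof}
The upper bounds and the last claim are Theorems~\ref{thm:rc-ub}, \ref{thm:iar-ub}
and~\ref{thm:ar-ub}, since instance checking is a special case of IAR-entailment. For
the lower bounds, recall the classes of the five sets listed in Section~\ref{sec:rc}.
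Theorem~\ref{thm:rc-lb} gives hardness of repair checking in rows 5, 7 and 8.
Theorem~\ref{thm:ic-lb} gives hardness of instance checking, and hence of both
entailment problems, in rows 5 to 8. Theorem~\ref{thm:ar-lb} gives hardness of
AR-entailment in rows 3 and 4.
\end{proof}

The table covers every combination of the five classes, because linear sets are
guarded and A+F+L is contained in the class of the first row.

Lemma~\ref{lem:conflicts} and Proposition~\ref{pro:fo} do not depend on these
particular classes. To obtain first-order repair checking and IAR-entailment for
another class of dependencies, it is enough to prove the two size bounds (L1) and
(L2). We have not examined whether a similar criterion applies when open and closed
predicates are mixed.

\begin{thebibliography}{99}\small

\bibitem[Abiteboul et~al.(1995)]{AHV95}
Abiteboul, S., Hull, R., and Vianu, V. (1995).
\emph{Foundations of Databases}. Addison-Wesley.

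\bibitem[Afrati and Kolaitis(2009)]{AK09}
Afrati, F.~N., and Kolaitis, P.~G. (2009).
Repair checking in inconsistent databases: algorithms and complexity.
In \emph{Proc.\ ICDT}.

\bibitem[Arenas et~al.(1999)]{ABC99}
Arenas, M., Bertossi, L., and Chomicki, J. (1999).
Consistent query answers in inconsistent databases. In \emph{Proc.\ PODS}.

\bibitem[Bienvenu and Bourgaux(2023)]{BB23}
Bienvenu, M., and Bourgaux, C. (2023).
Inconsistency handling in prioritized databases with universal constraints:
complexity analysis and links with active integrity constraints. arXiv:2306.03523.

\bibitem[Cal\`i et~al.(2012)]{CGP12}
Cal\`i, A., Gottlob, G., and Pieris, A. (2012).
Towards more expressive ontology languages: the query answering problem.
\emph{Artificial Intelligence}, 193.

\bibitem[Chomicki and Marcinkowski(2005)]{CM05}
Chomicki, J., and Marcinkowski, J. (2005).
Minimal-change integrity maintenance using tuple deletions.
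\emph{Information and Computation}, 197.

\bibitem[Cook(1971)]{C71}
Cook, S.~A. (1971).
The complexity of theorem-proving procedures. In \emph{Proc.\ STOC}.

\bibitem[Dimopoulos and Torres(1996)]{DT96}
Dimopoulos, Y., and Torres, A. (1996).
Graph theoretical structures in logic programs and default theories.
\emph{Theoretical Computer Science}, 170.

\bibitem[Dunne and Bench-Capon(2002)]{DB02}
Dunne, P.~E., and Bench-Capon, T.~J.~M. (2002).
Coherence in finite argument systems. \emph{Artificial Intelligence}, 141.

\bibitem[Goldschlager(1977)]{G77}
Goldschlager, L.~M. (1977).
The monotone and planar circuit value problems are log space complete for P.
\emph{SIGACT News}, 9(2).

\bibitem[Gottlob et~al.(2014)]{GOP14}
Gottlob, G., Orsi, G., and Pieris, A. (2014).
Query rewriting and optimization for ontological databases.
\emph{ACM Transactions on Database Systems}, 39(3).

\bibitem[Lembo et~al.(2015)]{LLRRS15}
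Lembo, D., Lenzerini, M., Rosati, R., Ruzzi, M., and Savo, D.~F. (2015).
Inconsistency-tolerant query answering in ontology-based data access.
\emph{Journal of Web Semantics}, 33.

\bibitem[Mahmood et~al.(2024)]{MVBN24}
Mahmood, Y., Virtema, J., Barlag, T., and Ngonga Ngomo, A.-C. (2024).
Computing repairs under functional and inclusion dependencies via argumentation.
In \emph{Proc.\ FoIKS}. arXiv:2312.01973.

\bibitem[Mahmood et~al.(2026)]{MVBN26}
Mahmood, Y., Virtema, J., Barlag, T., and Ngonga Ngomo, A.-C. (2026).
Inconsistent databases and argumentation frameworks with collective attacks.
arXiv:2605.03954.

\bibitem[Marconi and Rosati(2024)]{MR24}
Marconi, L., and Rosati, R. (2024).
Consistent query answering for existential rules with closed predicates.
arXiv:2401.05743.

\bibitem[Marconi and Rosati(2025)]{MR25}
Marconi, L., and Rosati, R. (2025).
Consistent query answering over existential rules with open and closed predicates.
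In \emph{Proc.\ AAAI}, 15083--15091.

\bibitem[Staworko and Chomicki(2010)]{SC10}
Staworko, S., and Chomicki, J. (2010).
Consistent query answers in the presence of universal constraints.
\emph{Information Systems}, 35(1).

\bibitem[Stockmeyer(1976)]{S76}
Stockmeyer, L.~J. (1976).
The polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3(1).

\bibitem[ten Cate et~al.(2012)]{CFK12}
ten Cate, B., Fontaine, G., and Kolaitis, P.~G. (2012).
On the data complexity of consistent query answering. In \emph{Proc.\ ICDT}.

\bibitem[Wrathall(1976)]{W76}
Wrathall, C. (1976).
Complete sets and the polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3(1).

\end{thebibliography}
\end{document}
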